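# A Short Proof that Three Strategies Reveal Nested-Logit Attacker Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ling and Oh showed that the linear utilities of a nested-logit attacker can be learned from sampled responses to three defender strategies. Their argument estimates four families of parameters in turn and tracks the error from each stage to the next. We give a shorter proof, which writes every utility as one explicit linear combination of log attack probabilities and applies a Chernoff bound. The proof also shows that one hypothesis of the theorem, a coordinatewise separation $\nu$ between the strategies, is unnecessary, and it removes the factor $\nu^{-2}$ from the sample size.

## 1 Learning from Three Defender Strategies

The defender in a Stackelberg security game seldom knows what each target is worth to the attacker. She can commit to a coverage strategy and record the attacks that follow, but can usually afford to try only a few strategies. Haghtalab et al. [3] proved that three are enough when utilities are linear in coverage and the attacker plays a logit quantal response. Ling and Oh [4, Theorem 1] extended this to the *nested-logit* (NL) model, in which similar targets are grouped into nests.

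Other work addresses neighboring questions. Mai and Sinha [5] compute defender strategies against an NL attacker, and Pham and Mai [7] study global maximization of the NL likelihood. Wu et al. [8] learn a logit follower's payoffs without the separation parameters of [3], but query every pure strategy of the leader.

To our knowledge, the proof in [4] is the only one available for the NL theorem. It estimates one slope per nest, then the other slopes, then the intercepts, and finally the offsets between nests. The error bounds for the first three stages are imported from [3]. The fourth needs a perturbation bound for log-sum-exp.

Two observations replace this chain with a single formula. First, Berry's inversion of NL market shares [1] cancels the log-sum-exp term of each nest, so the cases within and across nests need no separate treatment. Second, the determinant hypothesis is symmetric in its two targets. The elimination that [3, 4] use for one slope per nest therefore gives every slope directly, with no back-substitution.

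The ingredients are not new. The inversion is standard in econometrics, where the effect of sampling error on it has been studied asymptotically [2]. Controlling log frequencies by a multiplicative Chernoff bound is the approach of [3, 4, 8]. Our contribution is the way they are combined and the sharper bound that results. The Chernoff bound is the only result used without proof.

## 2 The nested-logit attacker

There are $\eta$ nests of $n\ge2$ targets each, for a total of $N=\eta n$ targets. We write $i=(\tau,t)$ for target $t$ of nest $\tau$. When target $i$ is covered with probability $z$, its utility to the attacker is $u_i(z)=w_iz+c_i$. Each nest has a rationality parameter $\gamma_\tau\ge1$, which is known to the defender, as in [4, Theorem 1].

For a coverage vector $\mathbf x\in[0,1]^N$, put

$$S_\tau(\mathbf x)=\sum_{i\in\tau}e^{\gamma_\tau u_i(x_i)},\qquad Z(\mathbf x)=\sum_\tau S_\tau(\mathbf x)^{1/\gamma_\tau}.$$

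The probabilities of an attack on nest $\tau$ and on target $i\in\tau$ are given by

$$D^{\mathbf x}(\tau)=\frac{S_\tau(\mathbf x)^{1/\gamma_\tau}}{Z(\mathbf x)},\qquad \frac{D^{\mathbf x}(i)}{D^{\mathbf x}(\tau)}=\frac{e^{\gamma_\tau u_i(x_i)}}{S_\tau(\mathbf x)}.\tag{1}$$

Adding a common constant to all utilities leaves (1) unchanged. What can be learned is therefore the normalized utility $u_i(z)-c_k$, for a reference target $k$. We treat all choices of $k$ at once.

## 3 Recovering Utilities in One Step

For three strategies $\mathbf p,\mathbf q,\mathbf r\in[0,1]^N$ and two targets $i,j$, let

$$\Delta_{ij}=(p_i-q_i)(p_j-r_j)-(p_j-q_j)(p_i-r_i).$$

From now on, $\mathbf x$ ranges over $\{\mathbf p,\mathbf q,\mathbf r\}$.

**Theorem 1.** *Let $\epsilon,\lambda,\rho>0$ and $0<\delta<1$. Assume that every target $i$ has a partner $j$ with $|\Delta_{ij}|\ge\lambda$, and that $D^{\mathbf x}(i)\ge\rho$ for all $i$ and $\mathbf x$. Given*

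$$m\ \ge\ \frac{200}{\rho\,\epsilon^2\lambda^2}\,\log\frac{6N}{\delta}\tag{2}$$

*independent attacks against each strategy, one can compute linear functions $\hat u_i$ such that, with probability at least $1-\delta$,*

$$\big|\,(\hat u_i(z)-\hat u_k(0))-(u_i(z)-c_k)\,\big|\le\epsilon\qquad\text{for all targets }i,k\text{ and all }z\in[0,1].\tag{3}$$

This contains Theorem 1 of [4], as follows.

- **Hypotheses.** That theorem assumes $|\Delta_{(\tau,t),(\tau,n)}|\ge\lambda$ for all $\tau$ and $t<n$. So $(\tau,n)$ is a partner of every other target in its nest. Since $\Delta_{ji}=-\Delta_{ij}$, it has $(\tau,1)$ as its own partner.
- **Sample size.** That theorem also assumes that any two of the strategies differ by at least $\nu$ in every coordinate, and it uses on the order of $\rho^{-1}(\epsilon\nu\lambda)^{-2}\log(N/\delta)$ samples. Since $\nu\le1$, this covers (2). The number of targets in the logarithm is written $n$ in [4]; Section 5.2 explains this point of notation.
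- **Conclusion.** Taking $k=(\tau,n)$ in (3) gives the utilities normalized within nest $\tau$. Taking $k=(\eta,n)$ gives the full utilities, including the nest offsets.

We now derive the estimator. Its error is bounded in Section 5.1.

### 3.1 Removing the nests

Following Berry [1], define the *score* of a target $i\in\tau$ by

$$y_i^{\mathbf x}=\frac1{\gamma_\tau}\log D^{\mathbf x}(i)+\Big(1-\frac1{\gamma_\tau}\Big)\log D^{\mathbf x}(\tau).\tag{4}$$

Take logarithms in (1), and add $1/\gamma_\tau$ times the second equation to the first. The terms in $S_\tau$ cancel, leaving

$$y_i^{\mathbf x}=u_i(x_i)-\log Z(\mathbf x).\tag{5}$$

### 3.2 One formula for every target

Fix a target $i$ with partner $j$, and define the weights

$$a_{\mathbf p}=q_j-r_j,\qquad a_{\mathbf q}=r_j-p_j,\qquad a_{\mathbf r}=p_j-q_j.$$

They satisfy

$$\sum_{\mathbf x}a_{\mathbf x}=0,\qquad\sum_{\mathbf x}a_{\mathbf x}x_j=0,\qquad\sum_{\mathbf x}a_{\mathbf x}x_i=\Delta_{ij},\qquad\sum_{\mathbf x}|a_{\mathbf x}|\le2.\tag{6}$$

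The equalities follow by expanding. The last sum is twice the distance between the largest and smallest of $p_j,q_j,r_j$. In particular, $\lambda\le\big|\sum_{\mathbf x}a_{\mathbf x}(x_i-\tfrac12)\big|\le1$.

By (5), $y_i^{\mathbf x}-y_j^{\mathbf x}=w_ix_i-w_jx_j+c_i-c_j$. So (6) gives $\sum_{\mathbf x}a_{\mathbf x}(y_i^{\mathbf x}-y_j^{\mathbf x})=w_i\Delta_{ij}$. Substituting into $u_i(z)=u_i(p_i)+(z-p_i)w_i$ yields

$$u_i(z)-\log Z(\mathbf p)\;=\;y_i^{\mathbf p}+\frac{z-p_i}{\Delta_{ij}}\sum_{\mathbf x}a_{\mathbf x}\big(y_i^{\mathbf x}-y_j^{\mathbf x}\big).\tag{7}$$

The shift $\log Z(\mathbf p)$ is the same for all targets in all nests.

The estimator is (7) evaluated on the data. Let $B_i^{\mathbf x}$ be the number of attacks on $i$ under $\mathbf x$, and put

$$\hat D^{\mathbf x}(i)=\max\{B_i^{\mathbf x}/m,\ \rho\},\qquad\hat D^{\mathbf x}(\tau)=\sum_{i\in\tau}\hat D^{\mathbf x}(i).$$

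Define $\hat y$ by (4) with $\hat D$ in place of $D$. Define $\hat u_i(z)$ as the right side of (7) with $\hat y$ in place of $y$.

## 4 Discussion

The parameter $\nu$ enters the argument of [4] when an estimated slope is substituted into another equation and the result is divided by $p_i-q_i$. Formula (7) divides only by $\Delta_{ij}$, and only once. The saving can be large. If the defender has $K$ resources, so that $\sum_ix_i\le K$, then separation forces $p_i+q_i+r_i\ge3\nu$ for each $i$, and hence $\nu\le K/N$. The factor $\nu^{-2}$ that we remove is then at least $(N/K)^2$.

The proof does not use that nests have equal sizes, or that a target and its partner share a nest. With one nest and $\gamma=1$, it proves the linear theorem of [3], again without $\nu$.

Rounding frequencies up to $\rho$ keeps the logarithms finite and lets one argument cover every $\epsilon>0$. It requires no extra knowledge. By (2), the number $200\log(6N/\delta)/(m\epsilon^2\lambda^2)$ is at most $\rho$, so the defender may use it in place of $\rho$.

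## References

[1] Steven T. Berry. "Estimating discrete-choice models of product differentiation". In: *RAND Journal of Economics* 25 (1994), pp. 242–262.

[2] Steven Berry, Oliver B. Linton, and Ariel Pakes. "Limit theorems for estimating the parameters of differentiated product demand systems". In: *Review of Economic Studies* 71 (2004), pp. 613–654.

[3] Nika Haghtalab, Fei Fang, Thanh H. Nguyen, Arunesh Sinha, Ariel D. Procaccia, and Milind Tambe. "Three strategies to success: Learning adversary models in security games". In: *Proceedings of IJCAI*. 2016.

[4] Chun Kai Ling and Hoon Oh. *Learning attacker utilities in nested-logit security games*. Course project, Carnegie Mellon University, 2018.

[5] Tien Mai and Arunesh Sinha. "Choices are not independent: Stackelberg security games with nested quantal response models". In: *Proceedings of AAAI* 36 (2022).

[6] Michael Mitzenmacher and Eli Upfal. *Probability and Computing*. Cambridge University Press, 2005.

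[7] Hoang Giang Pham and Tien Mai. *Globally optimal estimation of nested logit models*. arXiv:2610.25038, 2026.

[8] Jibang Wu, Weiran Shen, Fei Fang, and Haifeng Xu. *Inverse game theory for Stackelberg games: the blessing of bounded rationality*. arXiv:2210.01380, 2022.

## 5 Appendix

### 5.1 Convergence rate of the estimator

We use the Chernoff bound in the following form [6, Theorems 4.4 and 4.5]. Let $B$ be binomial with mean $\mu$, and let $h(\theta)=\theta\log\theta-\theta+1$. Then $e^{-\mu h(\theta)}$ bounds $\mathbb P[B\ge\theta\mu]$ for $\theta>1$, and bounds $\mathbb P[B\le\theta\mu]$ for $0<\theta<1$. For $\alpha>0$,

$$h(e^{\alpha})=\int_0^\alpha se^s\,ds\ge\frac{\alpha^2}2,\qquad h(e^{-\alpha})=e^{-\alpha}(e^\alpha-1-\alpha)\ge e^{-\alpha}\,\frac{\alpha^2}2 .$$

*Proof of Theorem 1.* Set $\alpha=\epsilon\lambda/10$. Fix $i$ and $\mathbf x$, and abbreviate $D^{\mathbf x}(i),\hat D^{\mathbf x}(i),B_i^{\mathbf x}$ to $D,\hat D,B$. Since $\rho\le D$, the event $\hat D>e^\alpha D$ requires $B>e^\alpha mD$. The event $\hat D<e^{-\alpha}D$ requires $B<e^{-\alpha}mD$, and is impossible unless $e^{-\alpha}D>\rho$. By the Chernoff bound, each event has probability at most $e^{-m\rho\alpha^2/2}\le\delta/(6N)$. So with probability at least $1-\delta$,

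$$e^{-\alpha}D^{\mathbf x}(i)\le\hat D^{\mathbf x}(i)\le e^{\alpha}D^{\mathbf x}(i)\qquad\text{for all }i\text{ and }\mathbf x.$$

Assume this holds. Summing over $i\in\tau$ gives the same inequalities for each nest. As $\gamma_\tau\ge1$, the score (4) is a convex combination of two logarithms, so $|\hat y_i^{\mathbf x}-y_i^{\mathbf x}|\le\alpha$. By (7) and (6), for every $i$ and every $z\in[0,1]$,

$$\big|\hat u_i(z)-u_i(z)+\log Z(\mathbf p)\big|\ \le\ \alpha+\frac1\lambda\cdot2\cdot2\alpha\ \le\ \frac{5\alpha}{\lambda}\ =\ \frac\epsilon2 .$$

Apply this at $(i,z)$ and at $(k,0)$, and subtract to obtain (3). □

### 5.2 Reading the parameter $n$ in the original statement

This section is not part of the proof. It checks that our two conventions concerning $n$ lose nothing from the theorem of [4].

*Nests have at least two targets.* The estimators of [4] assume this implicitly. For $n=1$ the determinant hypothesis there is empty, and learning can be impossible. If each strategy covers all targets equally, adding a common number to all slopes changes none of the three attack distributions.

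*The logarithm counts all targets.* In [4], the letter $n$ denotes the size of a nest in the model, but the total number of targets in the union bound that produces $\log(n/\delta)$. We have followed the union bound. For a fixed number $K$ of resources, (2) implies the bound under either reading, because $N\le K/\nu$ gives $\log(6N/\delta)=O_K(\nu^{-2}\log(2/\delta))$.

With no limit on resources, the nest-size reading is false. Take $n=2$, all $\gamma_\tau=1$ and all slopes zero. In every nest, let $\mathbf p,\mathbf q,\mathbf r$ equal $(0,0)$, $(\frac12,1)$, $(1,\frac12)$, and choose the intercepts to be $(0,1)$ or $(1,0)$ by an independent fair coin. The hypotheses hold with $\lambda=\frac34$, $\nu=\frac12$ and $\rho=1/(4\eta)$. For $\epsilon=\delta=\frac14$, that reading would allow $m=O(\eta)$.

Each attack falls in a uniformly random nest, whatever the coins. The number of nests never attacked has mean $\eta(1-1/\eta)^{3m}\to\infty$ as $\eta\to\infty$. Its variance is at most its mean, since $1-2/\eta\le(1-1/\eta)^2$. By Chebyshev's inequality, some nest is never attacked with probability $1-o(1)$. Given the data, the coin of such a nest is still fair, yet estimates with error at most $\frac14$ would determine it. So for every learner there is an instance on which it succeeds with probability at most $\frac12+o(1)<1-\delta$.
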